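# Normalization for Cocon in a Single Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocon is a dependent type theory, due to Pientka, Abel, Ferreira, Thibodeau and Zucchini, in which recursive programs inspect higher-order abstract syntax and may also occur inside it. Its main theorem says that every well-typed term, open or closed, evaluates to a definitionally equal weak head normal form. We give a short proof. Like the original, it treats the LF signature with one type tm and constants lam and app, the recursor on tm, infinitely many universes, and large eliminations. We first repair a few omissions in the printed rules, which make the literal statement false. In place of the original Kripke model, we translate the LF layer into the simply typed λ-calculus and interpret each computation type by one partial equivalence relation in a fixed context. The only imported results are the Church–Rosser theorem and strong normalization for simple types.

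## 1 Introduction

Higher-order abstract syntax represents the binders of an object language by those of a weak meta-language. In the logical framework LF [3], untyped λ-terms are described by the signature

> tm : type,  lam : (tm → tm) → tm,  app : tm → tm → tm.

Cocon [1, 2] places a Martin-Löf type theory on top of this signature. An LF term M with its context Ψ forms a computation ⌈Ψ̂ ⊢ M⌉, which a recursor can take apart. Conversely, a computation t can be spliced into an LF term as ⌊t⌋σ. The main theorem of [1] is normalization with subject reduction:

> If Γ ⊢ t : τ, then t evaluates to a weak head normal form w, and Γ ⊢ t ≡ w : τ.

### 1.1 The Original Proof

The two layers call each other, and types can be computed by recursion on syntax. Pientka et al. therefore build a Kripke logical relation for both layers. They define semantic kinding together with two semantic equalities that recurse on its derivations. They then prove weakening, symmetry, transitivity and conversion for each layer, and extend these properties to substitutions and to validity.

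### 1.2 Three Simplifications

**LF needs no logical relation of its own.** LF substitution never enters a spliced computation. If we evaluate the spliced computations hereditarily and replace the stuck ones by a constant, a simply typed λ-term remains. We call it the *skeleton*. Unboxing becomes β-reduction, the η-law for boxes becomes ordinary η, and the normal form of the skeleton provides the measure for the recursor.

**One context suffices.** Kripke worlds allow a function or a family of types to be applied to a fresh variable. Weak head evaluation never does this. The one fact we need under a computation-level binder is that equal function types have equal codomains. We record that fact syntactically.

**Equal types can have identical interpretations.** We interpret types by a partial function, and related types must have the same value under it. Conversion then holds by definition, and the universes inherit symmetry and transitivity from equality of sets.

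### 1.3 Outline of the Technical Development

Sections 2–4 give the theory, its structural properties and its evaluation. Section 5 defines the model, and Section 6 proves its closure properties. Section 7 proves the fundamental theorem and derives the main theorem and consistency.

The scope is that of the proof in [1]: the signature above and the recursor on terms. That paper also prints a typing rule for a recursor on variables. It gives that recursor no equations or reductions and leaves it out of the proof, as we do. Our repairs to the printed rules are listed in Remarks 2.1 and 4.1. No lemma of [1] is used.

**Summary of Contributions**

- We prove normalization and subject reduction for this theory without Kripke worlds, induction-recursion, semantic validity of contexts, or type inference for neutral terms.
- We reduce termination in the LF layer to the simply typed λ-calculus, although LF terms contain arbitrary computations.

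## 2 The Type Theory Cocon

### 2.1 Syntax

Since tm is the only type family, well-kinded LF types contain no terms. They are simple types, and their definitional equality is identity.

| Category | Grammar |
|---|---|
| LF types | A, B ::= tm ∣ A → B |
| LF terms | M, N ::= x ∣ lam ∣ app ∣ λx.M ∣ M N ∣ ⌊t⌋σ |
| LF contexts | Ψ, Φ ::= · ∣ ψ ∣ Ψ, x:A |
| LF substitutions | σ ::= · ∣ wk(ψ) ∣ σ, M |
| Contextual types | T ::= (Ψ ⊢ A) ∣ (Ψ ⊢# A) |
| Domains | D ::= τ ∣ tmctx |
| Computations | t, s, τ ::= y ∣ Uₖ ∣ ⌈T⌉ ∣ (y:D) ⇒ τ ∣ fn y ⇒ t ∣ t s ∣ ⌈Ψ̂ ⊢ M⌉ ∣ r Ψ t |
| Contexts | Γ, Δ ::= · ∣ Γ, y:D |

The letter u ranges over the sorts Uₖ, and ⊢• stands for either ⊢ or ⊢#. A *recursor* r consists of a motive τ, binding ψ and y, and a branch tᶜ for each c ∈ {var, app, lam}. We write τ[Ψ,t] for {Ψ/ψ, t/y}τ.

The *head* of an LF context is its initial · or ψ, and Ψ̂ is Ψ without its types. We work up to renaming of bound variables and of the variables declared in an LF context. The schema tmctx is not a computation. Its inhabitants are the LF contexts whose declarations all have type tm, and equality between them is identity. They may occur as arguments s.

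General weakenings are unfolded, as they are in [1] when a substitution is applied:

> wk(·) = ·,  wk(Ψ, x:A) = wk(Ψ), x.

In context Ψ we write id for wk(Ψ). For

> Φ = h, x₁:A₁, …, xₙ:Aₙ  and  σ = wk(h), M₁, …, Mₙ,  (1)

the operation [σ/Φ̂] replaces each xᵢ by the *entry* Mᵢ. In a closure ⌊t⌋σ′ it acts only on the entries of σ′. A computation-level substitution θ acts everywhere, including motives. It replaces wk(ψ) by wk(θψ), with the variables of θψ chosen fresh.

### 2.2 LF Typing

An LF context is well formed in Γ if its head is · or is declared of schema tmctx. Throughout, the leaves of a derivation require their contexts to be well formed.

The judgment Γ;Ψ ⊢ M : A has the simply typed rules for variables, constants, abstraction and application, and one more:

> Γ;Ψ ⊢ ⌊t⌋σ : A  if  Γ ⊢ t : ⌈Φ ⊢• A⌉ and Γ;Ψ ⊢ σ : Φ.

With Φ and σ as in (1), the last premise means that h is · or the head of Ψ, that Ψ is well formed, and that Γ;Ψ ⊢ Mᵢ : Aᵢ for all i. Substitutions are equal when their entries are.

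The judgment Γ;Ψ ⊢# M : A requires Γ;Ψ ⊢ M : A and Γ;Ψ ⊢ M ≡ V : A. Here V is either a variable declared x:A in Ψ, or ⌊p⌋wk(Φ) with Φ a prefix of Ψ and Γ ⊢ p : ⌈Φ ⊢# A⌉. The first premise is absent from [1] and is redundant by Lemma 3.3.

### 2.3 Computation Typing

The empty context is well formed, and Γ, y:D is well formed if Γ is and Γ ⊢ D : u. For D = tmctx, such a premise asks only that Γ be well formed. In the table, the common context Γ is omitted.

| Rule | Conclusion | Premises |
|---|---|---|
| var | y : D | y:D is in Γ |
| sort | Uₖ : Uₖ₊₁ | |
| ctype | ⌈Ψ ⊢• A⌉ : Uₖ, for any k | Ψ well formed |
| Π | (y:D) ⇒ τ : Uₖ, with k = max(i,j) | D : Uᵢ and y:D ⊢ τ : Uⱼ |
| fn | fn y ⇒ t : (y:D) ⇒ τ | y:D ⊢ t : τ and (y:D) ⇒ τ : u |
| apply | t s : {s/y}τ | t : (y:D) ⇒ τ and s : D |
| box | ⌈Ψ̂ ⊢ M⌉ : ⌈Ψ ⊢• A⌉ | Ψ ⊢• M : A |
| rec | r Ψ t : τ[Ψ,t] | r well formed with motive τ, Ψ : tmctx, and t : ⌈Ψ ⊢ tm⌉ |
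| conv | t : τ′ | t : τ and τ ≡ τ′ : u |

A recursor is *well formed* if

> Γ, ψ:tmctx, y:⌈ψ ⊢ tm⌉ ⊢ τ : u  and  Γ, Δᶜ ⊢ tᶜ : τ[ψ,qᶜ] for each c.

Here Δᶜ begins with ψ:tmctx and continues as follows.

| c | Rest of Δᶜ | Pattern qᶜ |
|---|---|---|
| var | p:⌈ψ ⊢# tm⌉ | p |
| app | m₁:⌈ψ ⊢ tm⌉, m₂:⌈ψ ⊢ tm⌉, f₁:τ[ψ,m₁], f₂:τ[ψ,m₂] | ⌈ψ ⊢ app ⌊m₁⌋id ⌊m₂⌋id⌉ |
| lam | m₁:⌈ψ, x:tm ⊢ tm⌉, f₁:τ[(ψ, x:tm),m₁] | ⌈ψ ⊢ lam λx.⌊m₁⌋id⌉ |

A *canonical box* v over Ψ has one of three kinds:

- Kind var is ⌈Ψ̂ ⊢ x⌉, with no children.
- Kind app is ⌈Ψ̂ ⊢ app M₁ M₂⌉, with children vᵢ = ⌈Ψ̂ ⊢ Mᵢ⌉ over Ψᵢ = Ψ.
- Kind lam is ⌈Ψ̂ ⊢ lam λx.M₁⌉, with child v₁ = ⌈Ψ̂, x ⊢ M₁⌉ over Ψ₁ = (Ψ, x:tm).

For v of kind c, the substitution δ(r,Ψ,v) on Δᶜ sends ψ to Ψ, p to v, mᵢ to vᵢ, and fᵢ to r Ψᵢ vᵢ.

### 2.4 Definitional Equality

Equality is reflexive on well-typed terms, symmetric, transitive, and closed under conversion of its type. Write D ≃ D′ if D and D′ are identical or are linked by a chain of equations, possibly at different sorts.

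The congruence rules are left implicit in [1], so we spell them out. Take the typing rule of a compound term other than a recursion, and replace each premise that types an immediate subterm by an equation, in the same context and at the same type. The conclusion is an equation at the type of its left side. For recursion the rule is:

> r Ψ t ≡ r′ Ψ t′ : τ[Ψ,t], if r and r′ are well formed, their motives satisfy τ ≃ τ′, their branches satisfy Γ, Δᶜ ⊢ tᶜ ≡ t′ᶜ : τ[ψ,qᶜ], Ψ : tmctx, and t ≡ t′ : ⌈Ψ ⊢ tm⌉.

The axioms are the following.

| Axiom | Equation | Premises |
|---|---|---|
| LF-β | Ψ ⊢ (λx.M) N ≡ [N/x]M : B | Ψ, x:A ⊢ M : B and Ψ ⊢ N : A |
| LF-η | Ψ ⊢ M ≡ λx.M x : A → B | Ψ ⊢ M : A → B |
| unbox | Ψ ⊢ ⌊⌈Φ̂ ⊢ M⌉⌋σ ≡ [σ/Φ̂]M : A | Φ ⊢ M : A and Ψ ⊢ σ : Φ |
| box-η | ⌈Ψ̂ ⊢ ⌊t⌋id⌉ ≡ t : ⌈Ψ ⊢ A⌉ | t : ⌈Ψ ⊢ A⌉ |
| β | (fn y ⇒ t) s ≡ {s/y}t : {s/y}τ | fn y ⇒ t : (y:D) ⇒ τ and s : D |
| ι | r Ψ v ≡ δ(r,Ψ,v)tᶜ : τ[Ψ,v] | r well formed, Ψ : tmctx, v = ⌈Ψ̂ ⊢ M⌉ of kind c, and Ψ ⊢ M : tm |

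The first premise of β may have been obtained by conversion, so it does not immediately give a type to t. Let β⁻ be the variant in which it is replaced by the two premises of rule fn. **We work with β⁻ until Lemma 7.4**, which shows that the two variants derive the same judgments.

**Remark 2.1.** Two premises above are not printed in [1]. The first is Ψ : tmctx in rule rec. Without it a recursor could be applied to ⌈f, x ⊢ f x⌉, for which it has no branch. The second is the typing of the branches in ι, without which equality would relate ill-typed terms.

## 3 Elementary Properties of Typing and Definitional Equality

Two facts are visible from the rules. First, a derivation in Γ contains lower derivations for the formation of all declarations in Γ. Second, a typing derivation ends with the rule for the outermost constructor of the term, followed by conversions. We call the second fact *inversion*.

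Write Δ ⊢ θ : Γ if Δ is well formed and Δ ⊢ θy : θD for every y:D in Γ. Write Δ ⊢ θ ≡ θ′ : Γ if, in addition, Δ ⊢ θ′y : θD and Δ ⊢ θy ≡ θ′y : θD. Such θ and θ′ agree on LF contexts and contextual types.

**Lemma 3.1 (Weakening and Substitution).** *All judgments are preserved by well-formed extensions of Γ and by substitutions Δ ⊢ θ : Γ. LF typing is preserved by adding LF declarations and by well-typed LF substitutions.*

*Proof.* Use induction on height, first for weakening and then for substitution. At a variable, use the hypothesis on θ. The substitution wk(ψ) acquires the variables of θψ as entries, and these are declared in θΨ. Every other rule is sent to an instance of itself. To pass a binder y:D, apply the induction hypothesis to the formation of D and extend θ by y/y.

The LF statements are proved as for simple types, since neither operation touches the computation in a closure. The condition on heads persists: if Φ has head ψ and Ψ ⊢ σ : Φ, then Ψ has head ψ. ∎

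Taking θ to be the identity gives *context conversion*: a final declaration y:D may be replaced by y:D′ if D′ is well formed and equal to D.

**Lemma 3.2 (Functionality).** *Let Δ ⊢ θ ≡ θ′ : Γ. If Γ ⊢ t : D, then Δ ⊢ θt ≡ θ′t : θD. The same holds for LF terms.*

*Proof.* Use induction on height. Variables follow from the hypothesis, and the other leaves from reflexivity. For a compound term use its congruence rule, passing a binder y:D with (θ, y/y) ≡ (θ′, y/y) in Δ, y:θD. Lemma 3.1 supplies the unchanged premises and the equation in conv.

The rule for recursion also needs θ′r to be well formed. The induction hypothesis for the declarations of Γ gives θD ≡ θ′D for each of them. Hence Δ ⊢ θ′ : Γ, and Lemma 3.1 applies. ∎

**Lemma 3.3 (Presuppositions).** *Both sides of a derivable equation have the stated type. If Γ ⊢ t : τ or Γ ⊢ t ≡ t′ : τ, then Γ ⊢ τ : u for some u.*

*Proof.* Use simultaneous induction on derivations. Formation of the type follows by weakening for var, by inversion and substitution for apply, and by substitution for rec. For the other typing rules it follows directly from the premises. The corresponding equality rules are treated in the same way.

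In a congruence rule, the typing rule gives the left side its type. For the right side, Π needs context conversion, and a box at ⊢# needs transitivity of LF equality. Application needs {s′/y}τ ≡ {s/y}τ, and recursion needs τ′[Ψ,t′] ≃ τ[Ψ,t′] ≡ τ[Ψ,t]. These follow from Lemmas 3.1 and 3.2.

The axioms other than ι need only the typing rules and Lemma 3.1. In ι, the substitution δ = δ(r,Ψ,v) is well typed, so δtᶜ : τ[Ψ,δqᶜ]. The term δqᶜ has type ⌈Ψ ⊢ tm⌉ and equals v, by reflexivity or by unbox. Lemma 3.2 now converts the type to τ[Ψ,v]. ∎

Functionality therefore extends to equations. If Γ ⊢ t ≡ t′ : D, then θt ≡ θt′ ≡ θ′t′ at θD.

The constructors of tm are injective because their projections are definable.

**Lemma 3.4 (Injectivity of LF Constructors).** *Let Ψ : tmctx, and let v, v′ be canonical boxes over Ψ of the same kind c, with bodies of type tm. If v ≡ v′ : ⌈Ψ ⊢ tm⌉, then vᵢ ≡ v′ᵢ : ⌈Ψᵢ ⊢ tm⌉ for each child.*

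*Proof.* Let r have as its motive the type of mᵢ in Δᶜ, which depends only on ψ. Put tᶜ = mᵢ, and let the other two branches be boxes with body lam λz.z. By ι and congruence, vᵢ ≡ r Ψ v ≡ r Ψ v′ ≡ v′ᵢ. ∎

## 4 Weak Head Reduction

Blocked LF terms S, neutral computations n, and weak head normal forms (whnfs) w are given by

> S ::= ⌊n⌋σ ∣ S N
>
> n ::= y ∣ n s ∣ r Ψ n ∣ r Ψ ⌈Ψ̂ ⊢ S⌉
>
> w ::= n ∣ Uₖ ∣ ⌈T⌉ ∣ (y:D) ⇒ τ ∣ fn y ⇒ t ∣ ⌈Ψ̂ ⊢ M⌉.

LF contexts also count as whnfs. The relation → contracts the left sides of LF-β, unbox, β and ι to their right sides, without typing premises. It has one further contraction:

> r Ψ ⌈Ψ̂ ⊢ lam M⌉ → r Ψ ⌈Ψ̂ ⊢ lam λx.M x⌉  if M is not an abstraction.

It is closed under the frames □ N, ⌊□⌋σ, □ s, r Ψ □ and r Ψ ⌈Ψ̂ ⊢ □⌉. At most one rule applies to any term, and none applies to a whnf. We write ↠ for the reflexive transitive closure, and t ↘ w if t ↠ w and w is a whnf.

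**Remark 4.1.** Every big-step evaluation of [1] unfolds into such a sequence, by induction on its derivation. So whenever the printed rules produce a result, it is ours. However, they produce none when a recursor is applied to any of

> ⌈x ⊢ lam (app x)⌉,  ⌈x ⊢ (⌊y⌋·) x⌉,  ⌈x ⊢ (λf.f) app x x⌉,

where y : ⌈· ⊢ tm → tm⌉. All three are well typed, so the theorem fails for the printed rules. Our three additions address these cases. They are the last contraction, the blocked terms S N, and allowing the function in an LF application to evaluate to a constant or a partially applied constant.

## 5 A Logical Relation in One Context

Fix a well-formed context Γ₀. A judgment written without a computation context is understood in Γ₀.

Write t ⇝ t′ : D if t ↠ t′ and t ≡ t′ : D. Say that t *converges* at D if t ⇝ w : D for a whnf w. Put

> E(D) = { (t,t′) ∣ t ≡ t′ : D, and both t and t′ converge at D }.

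This is a partial equivalence relation (PER), and it does not change if D is replaced by an equal type. By determinism, if t ⇝ t′ : D and one of them converges, then both converge to the same whnf.

### 5.1 Skeletons

A *pure term* e is a λ-term over the LF variables and the constants lam, app and ⋆. We assign simple types to pure terms, allowing each occurrence of ⋆ any type. Let I = λz.z. We use two classical theorems [8, 9]:

- **(CR)** Any two βη-equal λ-terms have a common βη-reduct.
- **(SN)** A simply typable λ-term has no infinite βη-reduction sequence.

We define Ψ ⊢ M ▷ e : A and t ▷ e : T by mutual induction, and call e the *skeleton* of M or t. Below, Ψ is well formed, T is (Φ ⊢• A), and Φ and σ are as in (1).

| Conclusion | Premises |
|---|---|
| Ψ ⊢ a ▷ a : A | a is a variable of Ψ or an LF constant, of type A |
| Ψ ⊢ λx.M ▷ λx.e : A → B | Ψ, x:A ⊢ M ▷ e : B |
| Ψ ⊢ M N ▷ e e′ : B | Ψ ⊢ M ▷ e : A → B and Ψ ⊢ N ▷ e′ : A |
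| Ψ ⊢ ⌊t⌋σ ▷ I e e₁ … eₙ : A | t ▷ e : T, Ψ ⊢ σ : Φ, and Ψ ⊢ Mᵢ ▷ eᵢ : Aᵢ for all i |
| t ▷ ⋆ : T | t ⇝ n : ⌈T⌉ with n neutral |
| t ▷ λx₁…xₙ.e : T | t ⇝ ⌈Φ̂ ⊢ M⌉ : ⌈T⌉ and Φ ⊢ M ▷ e : A |

The factor I makes unboxing cost a β-step even when σ has no entries. Write Ψ ⊢ M ∼ M′ : A, or t ∼ t′ : T, if both sides have skeletons and these are βη-equal.

### 5.2 Interpretation of Types

Two types in whnf *match* if one of the following holds:

- Both are neutral.
- They are the same sort or the same type ⌈T⌉.
- They are (y:D) ⇒ τ and (y:D′) ⇒ τ′, with D ≃ D′ in Γ₀ and τ ≃ τ′ in Γ₀, y:D.

Matching is an equivalence relation, by context conversion.

By recursion on k we define a partial function ⟦–⟧ₖ from domains to binary relations. For each k its graph is generated inductively. First, ⟦tmctx⟧ₖ = E(tmctx). Second, suppose τ ⇝ w : u for some sort u. In each of the following cases, ⟦τ⟧ₖ consists of the pairs (t,t′) ∈ E(τ) that satisfy the stated condition.

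1. **w is neutral.** There is no condition.
2. **w = ⌈T⌉.** The condition is t ∼ t′ : T.
3. **w = Uⱼ with j < k.** The condition is that ⟦t⟧ⱼ and ⟦t′⟧ⱼ are defined and equal, and that the whnfs of t and t′ match.
4. **w = (y:D) ⇒ τ₂.** This case applies provided R = ⟦D⟧ₖ is defined, and F(s) = ⟦{s/y}τ₂⟧ₖ is defined with F(s) = F(s′) whenever (s,s′) ∈ R. The condition is that (t s, t′ s′) ∈ F(s) for all (s,s′) ∈ R.

In case 4, R and F are parameters of a rule whose premises assert membership in the graph. So this is an ordinary inductive definition, with infinitely many premises.

The graph is functional, by induction on its generation: τ determines w, and in case 4 the induction hypothesis determines R and then F. Every rule for k is also a rule for k+1, so ⟦–⟧ₖ₊₁ extends ⟦–⟧ₖ. Let ⟦–⟧ be the union of these functions. We write

> t ≈ t′ : D  if ⟦D⟧ is defined and contains (t,t′).

## 6 Semantic Properties

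### 6.1 Semantic Properties of LF

**Lemma 6.1 (Skeletons).**

1. *If Ψ ⊢ M ▷ e : A, then M and e both have type A in Ψ. If t ▷ e : (Φ ⊢• A), then e is closed, of type A₁ → … → Aₙ → A.*
2. *A term has at most one skeleton. Hence ∼ is a PER.*
3. *Skeletons are preserved by adding LF declarations. If Φ ⊢ M ▷ e : A and Ψ ⊢ σ : Φ has entries Ψ ⊢ Mᵢ ▷ eᵢ : Aᵢ, then Ψ ⊢ [σ/Φ̂]M ▷ [e₁/x₁, …, eₙ/xₙ]e : A.*

*Proof.* Each part is an induction on ▷. Part 2 uses uniqueness of whnfs. In the closure case of part 3, the embedded computation and its closed skeleton are unchanged. The induction hypothesis handles the entries, and Lemma 3.1 handles the typing premise. ∎

**Lemma 6.2 (LF Head Normalization).** *Let Ψ : tmctx and Ψ ⊢ M ▷ e : tm. Then M ↠ W for some W with Ψ ⊢ M ≡ W : tm and Ψ ⊢ M ∼ W : tm, where W is blocked or has the form x, app M₁ M₂, or lam M₁.*

*Proof.* By (SN) we may use induction on e along β-reduction. Write M = H N₁ … Nₘ with H not an application. The derivation of ▷ gives types and skeletons to H and the Nᵢ.

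If H is a variable or constant, typing forces one of the listed forms, because every variable of Ψ has type tm. If H = ⌊t⌋σ with t ⇝ n, take W = ⌊n⌋σ N₁ … Nₘ. It is equal to M by congruence and has the same skeleton.

Otherwise, either H is an abstraction and m ≥ 1, or H = ⌊t⌋σ with t ⇝ ⌈Φ̂ ⊢ M₀⌉. In the first case contract H N₁. In the second reduce H to [σ/Φ̂]M₀. The result is equal to M by congruence and LF-β or unbox, whose premises come from Lemma 6.1(1). By Lemma 6.1(3), its skeleton arises from e by at least one β-step. Apply the induction hypothesis. ∎

### 6.2 Semantic Properties of Computations

**Lemma 6.3 (Closure Properties).** *Suppose ⟦D⟧ is defined.*

1. *It is a PER contained in E(D).*
2. *If t ⇝ t′ : D and one of t, t′ is related to itself, then t ≈ t′ : D.*
3. *If n ≡ n′ : D with n and n′ neutral, then n ≈ n′ : D.*

*Proof.* Use induction on the generation of ⟦D⟧ₖ. The relation E(D) has all three properties, so we need only check the extra conditions.

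In cases 2 and 3 the condition is symmetric and transitive, and for convergent terms it depends only on their whnfs. Equal neutral terms satisfy it. In case 2 both have skeleton ⋆. In case 3 they match, and ⟦n⟧ⱼ = E(n) = E(n′) = ⟦n′⟧ⱼ.

In case 4 let (s,s′) ∈ R. Since R is a PER, it also contains (s′,s), (s,s) and (s′,s′). We reason in the PER F(s) = F(s′).

- *Symmetry.* If t ≈ t′, then t s′ ≈ t′ s, so t′ s ≈ t s′.
- *Transitivity.* If t ≈ t′ ≈ t″, then t s ≈ t′ s ≈ t″ s′.
- *Reduction.* Congruence gives t s ⇝ t′ s and t s′ ⇝ t′ s′. If t ≈ t, the induction hypothesis gives t s ≈ t s′ ≈ t′ s′. If t′ ≈ t′, it gives t s ≈ t′ s ≈ t′ s′.
- *Neutrals.* The terms n s and n′ s′ are neutral and equal, hence related. ∎

We will use part 2 in the following form.

> **Expansion.** If a ≈ a′ : τ, t ⇝ a : τ, t′ ↠ a′ and t ≡ t′ : τ, then t ≈ t′ : τ.

Indeed t′ ≡ t ≡ a ≡ a′, so t′ ⇝ a′ : τ as well.

The *weight* of a typable pure term is the number of occurrences of lam and app in its βη-normal form. It is well defined by (CR) and (SN). Abstraction does not change it, because an η-step removes no constant. The weight of app e₁ e₂ or lam e₁ exceeds that of each argument. The weight of a computation with a skeleton is the weight of that skeleton.

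**Lemma 6.4 (Case Analysis).** *Let Ψ : tmctx and t ≈ t′ : ⌈Ψ ⊢ tm⌉. There are v and v′ in the same ≈-class as t such that r Ψ t ↠ r Ψ v and r Ψ t′ ↠ r Ψ v′ for all r, and one of the following holds.*

- *(a) The terms r Ψ v and r Ψ v′ are neutral for all r.*
- *(b) The terms v and v′ are canonical boxes of the same kind, identical if that kind is var. Their children satisfy vᵢ ≈ v′ᵢ : ⌈Ψᵢ ⊢ tm⌉ and have smaller weight than t.*

*Proof.* If t evaluates to a neutral term, let v be that term. Otherwise t ⇝ ⌈Ψ̂ ⊢ M⌉, where M has a skeleton. Take W from Lemma 6.2. If W = lam N and N is not an abstraction, replace N by λx.N x. Put v = ⌈Ψ̂ ⊢ W⌉. In either case v ≈ t and r Ψ t ↠ r Ψ v. Construct v′ from t′ in the same way.

Apply the skeleton of v to the variables of Ψ. If v is neutral or has a blocked body, the result is β-equal to a term headed by ⋆. Otherwise it is β-equal to x, app e₁ e₂, or lam λx.e₁, according to the kind of v. Here the eᵢ are the skeletons of the bodies of the children.

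By (CR), βη-equal terms headed by variables or constants have the same head and βη-equal arguments. So either (a) holds, or v and v′ have the same kind, the same variable in kind var, and children related by ∼. These children are definitionally equal by Lemma 3.4, hence related by ≈. Their weights are smaller by the observations preceding the lemma. ∎

## 7 Validity in the Model

For any well-formed Γ, write θ ≈ θ′ : Γ if θy ≈ θ′y : θD for all y:D in Γ. This implies θ ≈ θ : Γ. It also implies Γ₀ ⊢ θ ≡ θ′ : Γ, so functionality is available.

A derivable equation Γ ⊢ t ≡ t′ : D is *valid* if, for all θ ≈ θ′ : Γ, the relation ⟦θD⟧ is defined and

> θt, θt′, θ′t and θ′t′ lie in one class of ⟦θD⟧.

A derivable LF equation Γ;Ψ ⊢ M ≡ M′ : A is valid if its four instances lie in one class of ∼ at θΨ and A. A typing judgment is valid if its reflexivity equation is valid.

To show that a congruence rule preserves validity, it suffices to prove θt ≈ θ′t′ for its conclusion. Taking θ′ = θ then gives θt ≈ θt′. Replacing the right sides of the premises by their left sides gives another instance with valid premises, and hence θt ≈ θ′t. This last instance also covers the corresponding typing rule. The same reasoning applies to LF rules.

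**Lemma 7.1 (Validity of Recursion).** *The congruence rule for recursion preserves validity.*

*Proof.* Let the recursors be r and r′, let τ be the motive of r, and let θ ≈ θ′ : Γ. Put

> ρ = θr,  ρ′ = θ′r′,  P[Φ,s] = (θ, Φ/ψ, s/y)τ.

For Φ : tmctx and s ≈ s′ : ⌈Φ ⊢ tm⌉ we have two facts.

- (i) P[Φ,s] and P[Φ,s′] are definitionally equal, and their interpretations are defined and equal. This is the validity of the motive.
- (ii) The terms ρ Φ s, ρ Φ s′ and ρ′ Φ s′ are definitionally equal at P[Φ,s]. This is functionality for the equation r ψ y ≡ r′ ψ y : τ, which is derivable in Γ, ψ:tmctx, y:⌈ψ ⊢ tm⌉.

We prove, for all such Φ, s and s′, that

> ρ Φ s ≈ ρ′ Φ s′ : P[Φ,s].

The lemma is the case Φ = θΨ, s = θt, s′ = θ′t′. Use induction on the weight of s, and take v and v′ from Lemma 6.4.

In case (a), the terms ρ Φ v and ρ′ Φ v′ are neutral. By (i) and (ii) they are equal to ρ Φ s at P[Φ,s]. Apply Lemma 6.3(3) and Expansion.

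In case (b), let c be the common kind, and put δ = δ(ρ,Φ,v) and δ′ = δ(ρ′,Φ,v′). Then

> (θ,δ) ≈ (θ′,δ′) : Γ, Δᶜ.

For ψ this is immediate. For the mᵢ it is Lemma 6.4, and for the fᵢ it is the induction hypothesis. For p, the box v = v′ has a variable as its body, so it has a type and a skeleton at (Φ ⊢# tm).

Validity of the branch equation now gives

> a ≈ a′ : P[Φ,δqᶜ],  where a = (θ,δ)tᶜ and a′ = (θ′,δ′)t′ᶜ.

The box δqᶜ is v with the body of each child vᵢ replaced by ⌊vᵢ⌋id. This replacement preserves ≡, by unbox. It also preserves ∼, because I (λx₁…xₙ.e) x₁ … xₙ is β-equal to e. So δqᶜ ≈ v ≈ s, and by (i) we have a ≈ a′ : P[Φ,s].

Finally, ρ Φ s ↠ ρ Φ v → a, and these three terms are equal at P[Φ,s] by (ii), ι and (i). Also ρ′ Φ s′ ↠ a′. Expansion and (ii) finish the proof. ∎

**Theorem 7.2 (Fundamental Theorem).** *Every derivable typing judgment and equation is valid.*

*Proof.* We show that each rule preserves validity. Let θ ≈ θ′ : Γ. By functionality, the four instances of the conclusion are definitionally equal at the θ-instance of its type. We use this without further mention.

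*Structural rules.* Variables, reflexivity, symmetry and transitivity are immediate from the definition and the PER laws. For a context of schema tmctx we have θΨ = θ′Ψ. For conversion, validity of τ ≡ τ′ : u gives ⟦θτ⟧ = ⟦θτ′⟧.

*Sorts and box types.* The instances are identical whnfs. The interpretations ⟦Uₖ⟧ₖ₊₁ and ⟦⌈θT⌉⟧ₖ are defined.

*Function types.* Suppose the premises D ≡ D′ : Uᵢ and y:D ⊢ τ ≡ τ′ : Uⱼ are valid, and let k = max(i,j). Then ⟦θD⟧ₖ = ⟦θ′D′⟧ₖ, trivially so for tmctx. Call this PER R. For (s,s′) ∈ R we have (θ, s/y) ≈ (θ′, s′/y), and hence

> ⟦(θ, s/y)τ⟧ₖ = ⟦(θ′, s′/y)τ′⟧ₖ.

Apply this also to (s,s) and (s′,s′). It follows that the two families coincide and are constant on the classes of R. The two function types are equal, so they have the same E. Thus case 4 assigns them the same relation. They match, by functionality applied to the two premises, the second in Γ₀, y:θD.

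*Application.* This is the condition in case 4.

*Abstraction.* The formation premise shows that the θ-instance of the function type has an interpretation. The terms f = θ(fn y ⇒ t) and f′ = θ′(fn y ⇒ t′) are equal whnfs. For s ≈ s′ : θD, the other premise gives

> (θ, s/y)t ≈ (θ′, s′/y)t′ : (θ, s/y)τ.

The terms f s and f′ s′ reduce to these two terms and are equal by congruence. The first reduction is an instance of β⁻. Apply Expansion.

*LF terms.* Variables and constants are their own skeletons. For abstraction, application and closure, apply the corresponding rule for ▷ on both sides, and use that βη-equality is a congruence. In a closure, the computation premise supplies θt ∼ θ′t′ : θT. Any entries contributed by wk(ψ) are the same variables on both sides.

*Boxes.* The instances are equal whnfs. Their skeletons are abstractions of βη-equal skeletons.

*Recursion.* This is Lemma 7.1.

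*LF-β, LF-η, unbox and box-η.* Under either θ or θ′, the premises and Lemma 6.1(3) give the two sides the following skeletons.

| Axiom | Left side | Right side |
|---|---|---|
| LF-β | (λx.e) e′ | [e′/x]e |
| LF-η | e | λx.e x |
| unbox | I (λx₁…xₙ.e) e₁ … eₙ | [e₁/x₁, …, eₙ/xₙ]e |
| box-η | λx₁…xₙ. I e x₁ … xₙ | e |

In each row they are βη-equal. By validity of the premises, passing from θ to θ′ changes the components only up to βη-equality.

*β⁻ and ι.* The typing of the left side is valid, because it follows from the premises by rules already treated. Under either substitution, the left side reduces to the right side in one step. Apply Lemma 6.3(2). ∎

The identity substitution satisfies id ≈ id : Γ₀. To see this, use induction on the prefixes of Γ₀. Theorem 7.2 shows that the next declared domain has an interpretation, and Lemma 6.3(3) relates the variable to itself. Consequently

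> Γ₀ ⊢ t ≡ t′ : τ implies t ≈ t′ : τ.  (2)

Since Γ₀ was arbitrary, we may use (2) in any well-formed context.

**Corollary 7.3 (Injectivity and Discrimination).** *If w and w′ are types in whnf and w ≃ w′, then they match.*

*Proof.* By (2) and case 3 of the interpretation, the two sides of each equation in the chain have matching whnfs. These whnfs are unique, and matching is an equivalence relation. ∎

**Lemma 7.4 (The Original β-Rule).** *The systems with β and with β⁻ derive the same judgments.*

*Proof.* Rule β⁻ follows from fn and β. Conversely, we show that β is admissible in the system with β⁻. Suppose fn y ⇒ t : (y:D) ⇒ τ and s : D. By inversion, the premises of fn hold for some type

> (y:D′) ⇒ τ′ ≃ (y:D) ⇒ τ.

Corollary 7.3 gives D′ ≃ D, and τ′ ≃ τ under y:D′. So s : D′, and β⁻ yields the required equation at {s/y}τ′. By substitution, {s/y}τ′ ≃ {s/y}τ, and we conclude by conversion. ∎

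**Theorem 7.5 (Normalization and Subject Reduction).** *In Cocon, as specified in Sections 2 and 4, if Γ ⊢ t : τ, then there is a whnf w such that t ↘ w, Γ ⊢ t ≡ w : τ, and Γ ⊢ w : τ.*

*Proof.* By Lemma 7.4 we may use β⁻. Take Γ₀ = Γ. By (2), the pair (t,t) lies in ⟦τ⟧, hence in E(τ). This gives the first two claims. The third follows from Lemma 3.3. ∎

**Theorem 7.6 (Consistency).** *There is no t with y:U₀ ⊢ t : y.*

*Proof.* By Theorem 7.5 we may assume that t is a whnf. If t is not neutral, inversion relates the type y by ≃ to a sort, a function type or a box type. If t is neutral, follow the grammar of neutral terms down to its head variable, which must be y. Inversion then relates U₀ by ≃ to y, to a function type or to a box type. Each possibility contradicts Corollary 7.3. ∎

**Remark 7.7.** Two further statements in [1] do not hold as printed, and we do not claim them. Uniqueness of types fails because b = ⌈· ⊢ tm⌉ belongs to every universe.

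Injectivity of function types also fails if the domains must be equal at a single sort, which is why Corollary 7.3 uses ≃. For i = 0, 1, let rᵢ have motive Uᵢ and all branches b, and put τᵢ = rᵢ · ⌈· ⊢ lam λx.x⌉. Then τᵢ ≡ b : Uᵢ, so

> (y:τ₀) ⇒ U₀ ≡ (y:b) ⇒ U₀ ≡ (y:τ₁) ⇒ U₀ : U₁.

By inversion and Corollary 7.3, however, τ₀ and τ₁ have no common sort.

## 8 Related Work

**Proofs for Cocon.** The only earlier proof we know is that of [1] and its conference version [2]. From them, and from the work of Abel and Scherer [4] and Abel, Öhman and Vezzosi [5] on which they build, we retain the use of typed reduction inside a relation contained in definitional equality. Leaving neutral computations uninterpreted in order to break the cycle between the layers is also an idea of [1]. Our constant ⋆ goes further and forgets them.

**Sources of the ingredients.** Assigning PERs to types by an inductive definition goes back to Allen [6] and Harper [7]. Liu, Chan and Weirich [12] use an inductively defined functional graph for a unary interpretation. Harper, Honsell and Plotkin [3] normalize pure LF by translation to simple types. Skeletons adapt that method to LF terms that contain computations. Section 3 follows the structural development of Harper and Pfenning [10], and Lemma 3.4 is the familiar use of the predecessor to prove the successor injective. The relation ≃, and the kind of counterexample in Remark 7.7, are taken from Siles and Herbelin [11].

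**Other routes to normalization.** Liu and Weirich [13] combine an untyped normalization argument with confluence. Coquand's gluing proof [14] yields normal forms without referring to reduction. Felicissimo, Lennon-Bertrand and Leray [15] recover algorithmic normalization from such results by a rewriting argument, assuming injectivity and disjointness of type formers. Carneiro et al. [16] establish those two properties by domain theory, independently of normalization. These works concern other calculi, and applying them to Cocon would require a treatment of its LF layer and recursor. Our proof obtains termination, injectivity and subject reduction from one model, and needs no confluence theorem for Cocon itself.

## 9 Conclusion

Normalization and subject reduction for Cocon follow from a PER model in one context, once the LF layer has been translated into the simply typed λ-calculus. As in [1], the theorem concerns weak head normal forms over the signature of tm. We have not treated dependently typed LF signatures or decidability of conversion.
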